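# How Large Must a Differentially Private Generalized Linear Model Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private algorithms for convex Lipschitz generalized linear models (GLMs) attain dimension independent risk by returning a vector much longer than the optimal predictor $w^*$. We determine how long this vector has to be. If $\|w^*\|\le 1$ and the output must have norm at most $R\ge1$, the optimal excess population risk under $(\epsilon,\delta)$-differential privacy is

$$\tilde\Theta\left(\frac1{\sqrt n}+\frac{\sqrt{\min\{\mathsf{rank},n\epsilon\}}}{n\epsilon}+\frac{\min\{\mathsf{rank},\,n\epsilon,\,\sqrt d/R\}}{n\epsilon}\right),$$

where $n$ is the sample size, $d$ the dimension, and $\mathsf{rank}$ the expected rank of the design matrix. The first two terms form the known unconstrained rate. The third shows that low rank removes the dimension even for $R=1$, at the cost of replacing $\sqrt{\mathsf{rank}}$ by $\mathsf{rank}$.

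Exact low rank is not needed. If, for each $k$, the features lie within distance $\eta_k$ of an unknown $k$-dimensional subspace, the optimal risk is $\min\{1,\min_k(k+\eta_k\sqrt d/R)/(n\epsilon)\}$, up to logarithmic factors and an additive $1/\sqrt{n\epsilon}$. The algorithm needs no public data and no spectral gap. Our new lower bound holds for all $R$-Lipschitz predictors, linear or not.

## 1 Introduction

The cost of differential privacy (DP) in linear prediction depends on where the output is allowed to lie. If it must stay in the same ball as the comparator, the worst-case cost grows with $\sqrt d$. If it may be any vector, the dimension disappears. Arora, Bassily, Guzmán, Menart and Ullah [ABGMU22] found the optimal unconstrained rate for Lipschitz GLMs, and remarked that their high dimensional algorithms depend on the freedom to return a vector of large norm.

We ask how much of that freedom is needed. The norm of a linear model is its Lipschitz constant, so it measures how far a small change in the input can move a prediction. We find the trade-off between norm and risk, and identify the property of the features that makes a large norm unnecessary.

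### 1.1 Related Work

The constrained rate $1/\sqrt n+\sqrt{d\log(1/\delta)}/(n\epsilon)$ is from [BST14, BFTT19]. Unconstrained rates that are dimension independent, or depend only on the rank, are from [JT14, SSTT21, ABGMU22].

Several works indicate that privacy can force large norms. Chen et al. [CLRS25] observe that nontrivial estimators for dimension-free private regression need a norm growing with $d$. Ghazi et al. [GKMN21] show that learning halfspaces robustly and privately is harder than doing either alone. Peter et al. [PTU24] prove lower bounds for weakly accurate private averaging. To our knowledge, the joint dependence of the risk on the output norm and the rank has not been studied.

For constrained problems, low dimensional structure has been exploited with the help of public data [KRRT21]. Without public data, a subspace can be learned under general position or spectral gap assumptions [SS21, Tsf24]. Kaplan et al. [KMMST25] release a subspace of the span of arbitrary vectors, missing a number of them that is quadratic in the dimension. A nearly linear loss, which we obtain directly in Theorem 2, is in line with the recent nearly linear private learner for Littlestone classes [MY26]. Gaucher et al. [GLSUZ26] show that private mean estimation cannot be dimension-free when the covariance is unknown.

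The closest algorithmic precedents for Section 4 are the mean estimators of [BHS23, KDH23]. They down-weight or remove outliers and shape Gaussian noise by a stable covariance estimate. They work with $n\gtrsim d$ and test whether the data is well concentrated. Our weights are stable on every dataset, including when $n\ll d$.

### 1.2 Our Contributions

| Features | Price of requiring $\lVert\hat w\rVert\le R$ | Upper bound | Lower bound |
|---|---|---|---|
| Arbitrary | $\dfrac{\sqrt d/R}{n\epsilon}$ | Theorem 1 | Theorem 3 |
| Low rank | $\dfrac{\min\{\mathsf{rank},\sqrt d/R\}}{n\epsilon}$ | Theorems 1, 2 | Corollary 1 |
| Within $\eta_k$ of dimension $k$, for each $k$ | $\min_k\dfrac{k+\eta_k\sqrt d/R}{n\epsilon}$ | Theorem 4 | Corollary 2 |

*Table 1: Summary of rates, omitting logarithms and truncation at 1. The upper bounds add the unconstrained rate, which is at most $\tilde O(1/\sqrt{n\epsilon})$.*

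**Low rank GLMs.** We determine the optimal risk for all $n$, $\epsilon\le1$, $d$, $\mathsf{rank}$ and $R$, up to logarithmic factors. For fixed $R$ and large $d$, the privacy term is $\Theta(\mathsf{rank}\log(1/\delta)/(n\epsilon))$, with no hidden logarithms.

**Approximately low rank GLMs.** An arbitrarily small perturbation destroys exact low rank. Our main algorithm tolerates such perturbations. It is nearly optimal for every sequence $(\eta_k)$ when $\epsilon$ is constant, and for smaller $\epsilon$ whenever the price in Table 1 is at least $1/\sqrt{n\epsilon}$. For example, if $\eta_k\asymp(k+1)^{-a}$, the factor $\sqrt d$ in the constrained rate becomes $d^{1/(2+2a)}$.

**Nonlinear predictors.** Theorem 3 applies to every algorithm that outputs an $R$-Lipschitz function. Clipping the predictions or changing the model class therefore cannot avoid the price.

### 1.3 Techniques

**Upper bounds.** The term $\sqrt d/R$ comes from retuning the Johnson–Lindenstrauss (JL) method of [ABGMU22]. For the term $\mathsf{rank}$, we run the exponential mechanism [MT07] over subspaces spanned by the data, with a penalty for each dimension.

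For approximate rank we never release a subspace. We use objective perturbation [CMS11, KST12], and let one set of weights determine both the objective and the noise covariance. The weights are a capped, regularized variant of Lewis weights, and we adapt the contraction and monotonicity arguments of Cohen and Peng [CP15]. The key step combines monotonicity with a trace identity: one record changes all the weights by only a logarithmic amount in total, whatever the rank.

**Lower bounds.** We use a tracing argument [DSSUV15], with repeated records as in [SU16]. The hard features are a few perturbations of one hidden vector. For nonlinear predictors, the usual tracing direction is replaced by the solution of a Stein equation.

## 2 Preliminaries

**Generalized linear models.** The loss of $w\in\mathbb R^d$ on $(x,y)$ is $\phi_y(\langle w,x\rangle)$, where each $\phi_y$ is convex and 1-Lipschitz, the values $\phi_y(0)$ are bounded, and $\|x\|\le1$. We write $\mathbb B_b$ for the centered Euclidean ball of radius $b$ and $\Pi_b$ for projection onto it.

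**Risk minimization.** Let $L(w)$ be the population risk under a distribution $\mathcal D$, and $\hat L(w;S)$ the empirical risk on $S\sim\mathcal D^n$. Let $w^*$ minimize $L$ over $\mathbb B_1$, and put $\mathrm{risk}(w)=L(w)-L(w^*)$. For a nonlinear predictor $f$, replace $\langle w,x\rangle$ by $f(x)$.

In all our lower bounds $w^*$ is also a global minimizer, so the rates hold in the formulation of [ABGMU22] too. For Lipschitz constant $G$, comparator radius $B$ and feature bound $\|\mathcal X\|$, multiply the risks by $GB\|\mathcal X\|$ and replace $R$ by $R/B$.

**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$ for all events $E$ and all $S,S'$ that differ in one record. Privacy must hold on all datasets; assumptions on the features are used only for accuracy. Throughout,

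$$1/n\le\epsilon\le1,\qquad 0<\delta\le(16n)^{-2},\qquad R\ge1,\qquad \iota=\log(12n/\delta)=\Theta(\log(1/\delta)).$$

The *optimal risk at radius $R$* for a class of distributions is the minimax expected excess risk of $(\epsilon,\delta)$-DP algorithms with outputs in $\mathbb B_R$, for the worst loss. We use three known facts.

**Fact 1** ([BST14, BFTT19]). *Let $b\in\{1,2\}$ and let the features have norm at most $b$. On the ball of radius $b$ in a $k$-dimensional subspace, noisy projected gradient descent (Noisy GD) is $(\epsilon,\delta)$-DP and has expected excess empirical risk $O(\sqrt{k\iota}/(n\epsilon))$. Also, the standard Rademacher bound gives $\mathbb E\sup_{w\in\mathbb B_b}(L(w)-\hat L(w;S))=O(1/\sqrt n)$.*

**Fact 2** ([ABGMU22, Theorem 6], with the one-dimensional non-private bound). *Let $1\le r\le d$. For the absolute loss, every $(\epsilon,\delta)$-DP algorithm with outputs in $\mathbb R^d$ has expected excess risk $\Omega\big(1/\sqrt n+\sqrt{\min\{r,n\epsilon\}}/(n\epsilon)\big)$ on some distribution whose features span at most $r$ dimensions.*

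**Fact 3** ([Ver18, Section 5.3], with a net argument and polarization). *Let $\Phi=\sqrt{d/k}\,U$, where $U\in\mathbb R^{k\times d}$ has uniformly random orthonormal rows. For $w,x\in\mathbb B_1$,*

$$\mathbb E\|\Phi x\|^2=\|x\|^2,\qquad \mathbb E|\langle\Phi w,\Phi x\rangle-\langle w,x\rangle|=O(1/\sqrt k).$$

*There is a universal $c>0$ such that, for any fixed subspace $V$ with $\dim V\le ck$, with probability at least $1-2e^{-ck}$ every $x\in V$ satisfies $\|x\|/2\le\|\Phi x\|\le2\|x\|$.*

## 3 Low Rank GLMs

Here $\mathsf{rank}\in\{1,\dots,d\}$ is an upper bound on the expected rank of the design matrix. Full proofs are in Appendix A.

### 3.1 Upper Bounds

#### 3.1.1 Large norm regime

The embedding dimension in the JL method controls the norm of the output. For a large universal constant $C_0$, set

$$k=\lceil4d/R^2\rceil+\lceil C_0(\min\{\mathsf{rank},n\epsilon\}+\log 2n)\rceil.$$

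**Algorithm 1: JL method with prescribed norm**

1. If $k\ge d$, return the output of Noisy GD on $\mathbb B_1$.
2. Otherwise, draw $\Phi$ as in Fact 3. Run Noisy GD on the records $(\Pi_2(\Phi x_i),y_i)$ over $\mathbb B_2\subset\mathbb R^k$ to obtain $\tilde w$.
3. Return $\hat w=\Phi^\top\tilde w$.

**Theorem 1.** *Algorithm 1 is $(\epsilon,\delta)$-DP, its output lies in $\mathbb B_R$, and*

$$\mathbb E[\mathrm{risk}(\hat w)]=O\left(\frac1{\sqrt n}+\frac{\sqrt\iota}{n\epsilon}\Big(\sqrt{\min\{\mathsf{rank},n\epsilon\}+\log 2n}+\frac{\sqrt d}R\Big)\right).$$

#### 3.1.2 Small norm regime

A *flat* of $S$ is a subspace spanned by some of its feature vectors, possibly none. Let $\mathrm{out}_S(V)$ count the records whose features lie outside $V$.

**Algorithm 2: Flat selection**

1. Sample a flat $V$ of $S$ with probability proportional to $W_S(V)=(\delta/8)^{\dim V}\exp(-\epsilon\,\mathrm{out}_S(V)/4)$.
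2. Return the output of $(\epsilon/2,\delta/2)$-DP Noisy GD on $V\cap\mathbb B_1$.

**Theorem 2.** *Algorithm 2 is $(\epsilon,\delta)$-DP, its output lies in $\mathbb B_1$, and*

$$\mathbb E[\mathrm{risk}(\hat w)]=O\left(\frac1{\sqrt n}+\frac{\mathsf{rank}\cdot\log(1/\delta)}{n\epsilon}\right).$$

**Proof sketch.** If a flat needs a particular record in order to be spanned, deleting that record lowers its dimension by one and loses only one point. The smaller flat has about $1/\delta$ times the weight. Hence the flats that would reveal the record have total probability $O(\delta)$.

The algorithm does not need to know $\mathsf{rank}$. Enumerating the flats takes time exponential in the rank; the algorithm of Section 4 avoids this enumeration.

### 3.2 Lower Bounds

Let $\psi(a)$ equal $0$ for $a\le0$, $a^2/2$ for $0\le a\le1$, and $a-1/2$ for $a\ge1$. We use labels in $\{-1,0,1\}$ and the loss

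$$\phi_{\pm1}(t)=\psi(1/16\mp t),\qquad\phi_0(t)=0.\tag{1}$$

It is non-negative, convex, 1-Lipschitz and 1-smooth, so it belongs to both loss classes of [ABGMU22].

**Theorem 3.** *Let $1\le N\le n\epsilon$, $m=\lceil4N/\log(1/\delta)\rceil$ and $\eta\in(0,1]$, and suppose that*

$$144\sqrt{mN}\le\eta\sqrt d/R.$$

*For every $(\epsilon,\delta)$-DP algorithm that outputs an $R$-Lipschitz function $f:\mathbb B_1\to\mathbb R$, there is a distribution such that, under the loss (1):*

1. *the features span at most $m$ dimensions and lie within distance $\eta$ of a one-dimensional subspace;*
2. *some unit vector has zero population risk;*
3. *$\mathbb E[\mathrm{risk}(f)]\ge2^{-12}N/(n\epsilon)$.*

**Proof sketch.** The nonzero features are rescalings of $\pm(u+\eta\xi_j)$, $j\le m$, with $u$ and the $\xi_j$ Gaussian. The vector $u-\eta^{-1}\sum_j\xi_j$ is independent of the data. A linear predictor can therefore correlate with $u$ only through its correlations with the $\xi_j$, and privacy limits each of these. Stein's equation extends this argument to Lipschitz predictors.

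**Corollary 1.** *For distributions with expected design rank at most $\mathsf{rank}$, the optimal risk at radius $R$ is*

$$\tilde\Theta\left(\frac1{\sqrt n}+\frac{\sqrt{\min\{\mathsf{rank},n\epsilon\}}}{n\epsilon}+\frac{\min\{\mathsf{rank},n\epsilon,\sqrt d/R\}}{n\epsilon}\right),$$

*where only factors of $\log(1/\delta)$ are hidden. If $\sqrt d/R\ge72\,\mathsf{rank}\sqrt{\log(1/\delta)}$, the optimal risk is*

$$\Theta\left(\frac1{\sqrt n}+\min\Big\{1,\frac{\mathsf{rank}\cdot\log(1/\delta)}{n\epsilon}\Big\}\right).$$

## 4 Approximately Low Rank GLMs

Now suppose that the features lie within distance $\eta\in(0,1]$ of an unknown subspace of dimension at most $k$. The algorithm is given $k$ and $\eta$. Full proofs are in Appendix B.

### 4.1 Upper Bounds

**Stable weights.** Let $\tau>0$, and define

$$\Lambda=2\log(e/\eta),\qquad K=5\Lambda,\qquad\omega(t)=\max\{1,t\}^{-(1-1/\Lambda)}.$$

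We assign weights $a_1,\dots,a_n$ to the records through the equations

$$A=4\eta^2I+\frac1\tau\sum_{i=1}^na_ix_ix_i^\top,\qquad t_i=x_i^\top A^{-1}x_i,\qquad a_i=\omega(t_i).\tag{2}$$

The matrix $A$ will shape the noise. A record keeps full weight when $t_i\le1$, that is, when there is enough noise in its direction to hide it.

**Lemma 1.** *On every dataset $S$, the system (2) has a unique solution with positive weights, and iteration from $a=(1,\dots,1)$ converges to it geometrically. Moreover:*

*(a) Let $T$ be $S$ with $x_n$ replaced by $0$. Put $c_i=a_i^S-a_i^T$ for $i<n$, and $c_n=a_n^S$. Then every $c_i\ge0$, and*

$$\sum_{i=1}^nc_i\max\{1,t_i^S\}\le K.$$

*(b) If the features lie within distance $\eta$ of a subspace of dimension at most $k$, then at most $4\tau k/3$ weights differ from $1$.*

**Weighted objective perturbation.** Set

$$\tau=\frac{32K\iota}\epsilon,\qquad\sigma=\frac{24K\sqrt\iota}\epsilon,\qquad\lambda=\frac{\tau k}n+\frac{2\eta\sigma\sqrt d}{nR}+\sqrt{\frac\sigma n},\qquad s=\frac{8K}{n\lambda\epsilon}.$$

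Let $\tilde\phi_y(t)=\mathbb E\,\phi_y(t+sZ)$ with $Z\sim\mathcal N(0,1)$. This function is smooth, convex and 1-Lipschitz, and it satisfies $0\le\tilde\phi_y-\phi_y\le s$ and $\tilde\phi_y''\le1/s$.

**Algorithm 3: Weighted objective perturbation**

1. If $\lambda>1$, return $0$.
2. Solve (2) and draw $\xi\sim\mathcal N(0,\sigma^2A)$.
3. Return the minimizer $\hat w$ over $\mathbb B_R$ of $J_S(w)-\langle\xi,w\rangle$, where
$$J_S(w)=\sum_{i=1}^na_i\tilde\phi_{y_i}(\langle w,x_i\rangle)+\frac{n\lambda}2\|w\|^2.$$

The computation consists of a contractive iteration and one strongly convex program. We analyze their exact solutions. Neither the weights nor $A$ are released.

**Theorem 4.** *Algorithm 3 is $(\epsilon,\delta)$-DP and its output lies in $\mathbb B_R$. If the features lie almost surely within distance $\eta$ of a subspace of dimension at most $k$, then*

$$\mathbb E[\mathrm{risk}(\hat w)]=O(\lambda)=O\left(\frac{\Lambda}{n\epsilon}\Big(k\iota+\frac{\eta\sqrt{d\iota}}R\Big)+\frac{\Lambda^{1/2}\iota^{1/4}}{\sqrt{n\epsilon}}\right).$$

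**Proof sketch.** One record affects the output density through the gradient of $J_S$, its Hessian, and the noise covariance. Lemma 1(a) bounds all three effects. For accuracy, Lemma 1(b) says that only $\tilde O(k/\epsilon)$ records are down-weighted. The isotropic part of the noise is scaled by $\eta$, and it shifts the center of the regularizer by a vector of norm about $R$ or less.

### 4.2 Lower Bounds

Let $1=\eta_0\ge\eta_1\ge\cdots\ge0$. A distribution has *width profile* $(\eta_k)$ if, for each $k$, its features lie almost surely within distance $\eta_k$ of some subspace of dimension at most $k$. Put

$$\mathsf w=\min_{k\ge0}\big\{k+\eta_k\sqrt d/R\big\}.$$

The instances of Theorem 3 can be fitted to any profile.

**Corollary 2.** *For every width profile, the optimal risk at radius $R$ lies between*

$$\Omega\left(\frac1{\sqrt n}+\min\Big\{1,\frac{\mathsf w}{n\epsilon}\Big\}\right)\quad\text{and}\quad\tilde O\left(\frac1{\sqrt{n\epsilon}}+\min\Big\{1,\frac{\mathsf w}{n\epsilon}\Big\}\right),$$

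*where factors of $\log(1/\delta)$ and $\log(ed)$ are hidden.*

For an integer $k\ge1$, we have $\mathsf w\le2k$ if $R\ge\eta_k\sqrt d/k$, and $\mathsf w\ge k$ otherwise. This answers the question in the title. Up to logarithmic factors in the risk, the norm needed to reach risk $\alpha\in[1/\sqrt{n\epsilon},1]$ is

$$R=\max\Big\{1,\frac{\eta_k\sqrt d}{k}\Big\},\qquad k=\lceil\alpha n\epsilon\rceil.$$

For general profiles, we do not determine the optimal risk when both $\epsilon\ll1$ and $\mathsf w\ll\sqrt{n\epsilon}$. Corollary 1 covers that regime for exact rank.

## A Missing Proofs from Section 3 (Low Rank GLMs)

### A.1 Proof of Theorem 1

If $k\ge d$, apply Fact 1. Assume $k<d$. Privacy follows from Fact 1 because $\Phi$ is independent of the data. Since $\Phi\Phi^\top=(d/k)I$, we have $\|\hat w\|\le2\sqrt{d/k}\le R$.

Choose $C_0$ so that $2e^{-ck}\le n^{-2}$ and $ck\ge2\min\{\mathsf{rank},n\epsilon\}+3\log n$. For fixed $x\in\mathbb B_1$, Fact 3 and Cauchy–Schwarz give $\mathbb E\|\Phi x-\Pi_2(\Phi x)\|\le1/n$. Clipping the features thus changes the population and empirical risks by at most $2/n$ in expectation, uniformly over $\mathbb B_2$. By Fact 1,

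$$\mathbb E[\mathrm{risk}(\hat w)]\le\mathbb E\Big[\min_{\|v\|\le2}\hat L(\Phi^\top v;S)-\hat L(w^*;S)\Big]+O\Big(\frac1{\sqrt n}+\frac{\sqrt{k\iota}}{n\epsilon}\Big).\tag{3}$$

Taking $v=0$ shows that the bracket never exceeds 1.

**Case $\mathsf{rank}>n\epsilon$.** Take $v=\Phi w^*$ whenever its norm is at most 2. By Fact 3, the bracket has expectation at most $O(1/\sqrt k+1/n)=O(1/\sqrt{n\epsilon})$.

**Case $\mathsf{rank}\le n\epsilon$.** Let $V$ be the span of the sample and $Z=\dim V$. Deleting a record lowers $Z$ by at most one, and at most $Z$ deletions lower it. So $Z$ is self-bounding, and [BLM13, Theorem 6.12] gives

$$\mathbb P[Z\ge\mathbb EZ+t]\le\exp\big(-t^2/(2\mathbb EZ+2t/3)\big).$$

Taking $t=\mathsf{rank}+3\log n$ shows that $Z\le ck$ with probability at least $1-1/n$. By Fact 3, with probability $1-O(1/n)$ the functional $\Phi x\mapsto\langle w^*,x\rangle$ is well defined on $\Phi V$ and has norm at most 2. The vector representing it reproduces all predictions of $w^*$ on $S$. Hence the bracket has expectation at most $O(1/n)$.

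Substituting $k$ in (3) proves the theorem. ∎

### A.2 Proof of Theorem 2

**Privacy.** Let $S,S'$ differ in record $n$, and let $\mathcal F$ be the set of flats spanned by their common records. Take a flat $V\notin\mathcal F$ of $S$, and let $U\in\mathcal F$ be the span of the common features lying in $V$. Then $V=U\oplus\mathbb Rx_n$, so the map $V\mapsto U$ is injective. Also $\mathrm{out}_S(U)=\mathrm{out}_S(V)+1$. Therefore

$$W_S(V)=p\,W_S(U),\qquad p=e^{\epsilon/4}\delta/8.$$

The sampled flat thus lies outside $\mathcal F$ with probability at most $p$. The same holds for $S'$.

On $\mathcal F$, the weights $W_S$ and $W_{S'}$ differ by a factor of at most $e^{\epsilon/4}$. The two laws conditioned on $\mathcal F$ therefore differ by a factor of at most $e^{\epsilon/2}$. Each is within total variation $p$ of its unconditioned law. Since $(1+e^{\epsilon/2})p\le\delta/2$, Step 1 is $(\epsilon/2,\delta/2)$-DP. Composition with Step 2 gives the claim.

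**Utility.** Let $r$ be the rank of $S$. If $r=0$, no record is missed. Otherwise, there are at most $(n+1)^r$ flats, and the full span has weight $(\delta/8)^r$. Hence

$$\mathbb P[\mathrm{out}_S(V)\ge t\mid S]\le\big(8(n+1)/\delta\big)^re^{-\epsilon t/4},$$

which gives $\mathbb E[\mathrm{out}_S(V)\mid S]=O(r\iota/\epsilon)$.

The projection of $w^*$ onto $V$ is feasible in Step 2, and its empirical risk is at most $\hat L(w^*;S)+\mathrm{out}_S(V)/n$. Noisy GD adds $O(\sqrt{r\iota}/(n\epsilon))$, which is $O(r\iota/(n\epsilon))$. Take expectations and apply uniform convergence on $\mathbb B_1$. ∎

### A.3 Proof of Theorem 3

We need the following consequence of the standard solution of Stein's equation (see [Mec09]).

**Lemma 2.** *Let $F:\mathbb R^d\to\mathbb R$ be odd, $\beta$-Lipschitz and smooth, with bounded derivatives of every positive order. There is a vector field $v$, depending only on $F$, with $\|v\|\le\beta$ everywhere, such that for all $\bar u\in\mathbb R^d$, $p>0$ and $u\sim\mathcal N(\bar u,p^{-1}I)$,*

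$$\mathbb E\big(F(u)-\langle u-p(u-\bar u),v(u)\rangle\big)^2\le(p+1)\beta^2.$$

*Proof.* Let $P_tH(x)=\mathbb EH(e^{-t}x+\sqrt{1-e^{-2t}}Z)$, with $Z\sim\mathcal N(0,I)$, be the Ornstein–Uhlenbeck semigroup. Set $v=\int_0^\infty e^{-t}P_t\nabla F\,dt$, so that $\|v\|\le\beta$. As $F$ is odd, its standard Gaussian mean is zero. Integrating $\partial_tP_tF=(\Delta-x\cdot\nabla)P_tF$ over $t$ gives

$$F(x)=\langle x,v(x)\rangle-\operatorname{div}v(x).$$

Gaussian integration by parts gives

$$\nabla v(x)=\int_0^\infty\frac{e^{-2t}}{\sqrt{1-e^{-2t}}}\,\mathbb E\big[\nabla F(e^{-t}x+\sqrt{1-e^{-2t}}Z)\,Z^\top\big]\,dt.$$

By Bessel's inequality, the expectation has Frobenius norm at most $\beta$. The scalar factor integrates to 1, so $\|\nabla v\|_F\le\beta$.

The expression in the lemma equals $p\langle u-\bar u,v(u)\rangle-\operatorname{div}v(u)$. Integrating by parts twice shows that its second moment is $p\,\mathbb E\|v\|^2+\mathbb E\operatorname{tr}((\nabla v)^2)$, which is at most $(p+1)\beta^2$. ∎

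**The instance.** Draw independent $u,\xi_1,\dots,\xi_m\sim\mathcal N(0,I_d)$, and set

$$z_j=u+\eta\xi_j,\qquad x^{(j)}=\Pi_1\big(z_j/(4\sqrt d)\big),\qquad\rho=N/(n\epsilon).$$

With probability $1-\rho$, a record is $(0,0)$. Otherwise it is $(yx^{(j)},y)$, for a uniform type $j\in[m]$ and a uniform sign $y$.

Let $\mathcal G$ be the event that $\sqrt d/2\le\|u\|\le2\sqrt d$ and that, for all $j$,

$$\|\xi_j\|\le2\sqrt d,\qquad|\langle\xi_j,u\rangle|\le\|u\|\sqrt d/4.$$

The hypothesis implies $d\ge144^2m$, so Chebyshev's inequality gives $\mathbb P[\mathcal G^c]\le21m/d<1/4$. On $\mathcal G$, the projection $\Pi_1$ is inactive, each $x^{(j)}$ is within $\eta$ of $\mathbb Ru$, and $\langle u/\|u\|,x^{(j)}\rangle\ge1/16$. Claims 1 and 2 therefore hold on $\mathcal G$. We do not condition on $\mathcal G$ until the last step.

**The tracing statistic.** Given the output $f$, define

$$h(z)=\tfrac12\Big(f\big(\Pi_1(z/(4\sqrt d))\big)-f\big(-\Pi_1(z/(4\sqrt d))\big)\Big),\qquad F(z)=\mathbb E_Z\,h(z+\eta Z),$$

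where $Z\sim\mathcal N(0,I_d)$. Both functions are odd and $\beta$-Lipschitz, with $\beta=R/(4\sqrt d)$. As a Gaussian convolution of a Lipschitz function, $F$ satisfies the hypotheses of Lemma 2. Let $v$ be its vector field.

The data depends on $u$ only through the $z_j$. Conditionally on $z_1,\dots,z_m$ and $f$, we thus have $u\sim\mathcal N(\bar u,p^{-1}I)$, where $p=1+m/\eta^2$ and $p\bar u=\eta^{-2}\sum_jz_j$. It follows that $u-p(u-\bar u)=\eta^{-1}\sum_j\xi_j$. Since $p+1\le3m/\eta^2$, Lemma 2 and Markov's inequality show that, with probability at least $7/8$,

$$F(u)\le\frac1\eta\sum_j\langle\xi_j,v(u)\rangle+\frac{5\sqrt m\,\beta}\eta.\tag{4}$$

**Using privacy.** Put $\mu=N/m\le\frac14\log(1/\delta)$ and $\theta=\sqrt{4\mu+2\log(32m)}$. Let $E_j$ be the event

$$h(z_j)-F(u)>\theta\eta\beta\quad\text{or}\quad\langle\xi_j,v(u)\rangle>\theta\beta.$$

Fix the types and signs of all records, and let $N_j$ be the number of records of type $j$. If those records are replaced by $(0,0)$, the pair $(u,f)$ becomes independent of $\xi_j$. Gaussian concentration then bounds the probability of $E_j$ by $2e^{-\theta^2/2}$. Applying group privacy for each fixed $(u,\xi_1,\dots,\xi_m)$ and averaging gives

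$$\mathbb P[E_j]\le2e^{-\theta^2/2}\,\mathbb Ee^{\epsilon N_j}+\delta\,\mathbb E\big[N_je^{\epsilon(N_j-1)}\big].$$

The variable $N_j$ is binomial with mean $\mu/\epsilon$, and $e^\epsilon-1\le2\epsilon$. The two expectations are therefore at most $e^{2\mu}$ and $(\mu/\epsilon)e^{2\mu}$. Summing over $j$,

$$\sum_j\mathbb P[E_j]\le\frac1{16}+n\sqrt\delta\le\frac18.$$

**Conclusion.** We first check that $\theta^2\le20\mu$. If $m=1$, this follows from $\mu=N\ge1$. If $m\ge2$, it follows from $\mu\ge\frac18\log(1/\delta)$ and $32m\le32n\le1/\delta$. Also $\theta\ge5/2$.

With probability at least $1/2$, both $\mathcal G$ and (4) hold and no $E_j$ occurs. In that case, for every $j$,

$$h(z_j)\le\theta\eta\beta+\frac{m\theta\beta+5\sqrt m\,\beta}\eta\le\frac{4m\theta\beta}\eta\le\frac{R\sqrt{20mN}}{\eta\sqrt d}\le\frac1{32}.$$

By convexity of $\psi$, the loss of $f$ on type $j$, averaged over the sign, is at least $\psi(1/16-h(z_j))\ge2^{-11}$. The loss is non-negative, so $\mathbb E[L(f)\mathbf 1_{\mathcal G}]\ge2^{-12}\rho$. Some realization of $(u,\xi_1,\dots,\xi_m)$ in $\mathcal G$ therefore satisfies claim 3. ∎

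### A.4 Proof of Corollary 1

For the upper bounds, take the best of Algorithm 1, Algorithm 2 and the zero vector.

Fact 2 gives the first two terms of the lower bound. They dominate the third, up to a constant, if $\sqrt d/R<144$. Otherwise, apply Theorem 3 with

$$\eta=1,\qquad N=\min\{n\epsilon,\ \mathsf{rank},\ \lfloor\sqrt d/(144R)\rfloor\}.$$

Since $\log(1/\delta)\ge4$, we have $m\le\lceil N\rceil$. So $m\le\mathsf{rank}$ and the hypothesis of the theorem holds.

For the second statement, take $\eta=1$ and $N=\min\{n\epsilon,\ \mathsf{rank}\log(1/\delta)/4\}$. Then $m\le\mathsf{rank}$ and $144\sqrt{mN}\le72\,\mathsf{rank}\sqrt{\log(1/\delta)}$. ∎

## B Missing Proofs from Section 4 (Approximately Low Rank GLMs)

### B.1 Proof of Lemma 1

For positive weights, $A\succeq4\eta^2I$, so $t_i\le e^\Lambda$. The update $a\mapsto(\omega(t_i))_i$ therefore takes values in $[e^{-\Lambda},1]^n$.

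If two weight vectors agree coordinatewise within a factor $e^b$, then so do their matrices in the positive semidefinite order, and hence so do their values $t_i$. The updated weights then agree within a factor $e^{(1-1/\Lambda)b}$. Thus the update is a contraction for the metric $\|\log a-\log a'\|_\infty$. This proves existence, uniqueness and convergence.

**Part (a).** Increasing weights or adding a feature increases $A$, decreases the other records' values $t_i$, and increases their updated weights. Run the iterations for $S$ and $T$ from the all-ones vector. By induction and passage to the limit, $a_i^T\le a_i^S$ for $i<n$. Consequently $A_T\preceq A_S$, and $t_i^S\le t_i^T$ for $i<n$.

Let $q(t)=t\,\omega(t)=\min\{t,t^{1/\Lambda}\}$. This function is increasing, and it is at most $e$ on $[0,e^\Lambda]$. Multiplying the first equation of (2) by $A^{-1}$ and taking traces gives

$$\sum_iq(t_i)=\tau\operatorname{tr}(I-4\eta^2A^{-1}).$$

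The right side is at least as large for $S$ as for $T$. Therefore

$$\sum_{i<n}\big(q(t_i^T)-q(t_i^S)\big)\le q(t_n^S)\le e.\tag{5}$$

For $t<1$ we have $\omega'(t)=0$, and for $t>1$ we have $t|\omega'(t)|\le\omega(t)=\Lambda q'(t)$. Integrating over $[t_i^S,t_i^T]$ yields

$$c_i\max\{1,t_i^S\}\le\Lambda\big(q(t_i^T)-q(t_i^S)\big)\qquad(i<n).$$

Finally, $c_n\max\{1,t_n^S\}=\max\{1,t_n^S\}^{1/\Lambda}\le e$. By (5), the total is at most $e(\Lambda+1)\le5\Lambda$, since $\Lambda\ge2$.

**Part (b).** Let $\mathcal I=\{i:t_i>1\}$, and define

$$M=\frac1\tau\sum_{i\in\mathcal I}a_ix_ix_i^\top,\qquad H=(4\eta^2I+M)^{-1}M.$$

Since $A\succeq4\eta^2I+M$,

$$|\mathcal I|\le\sum_{i\in\mathcal I}q(t_i)=\tau\operatorname{tr}(A^{-1}M)\le\tau\operatorname{tr}H.$$

Let $P$ project onto the given subspace. Using both $H\preceq I$ and $H\preceq M/(4\eta^2)$,

$$\operatorname{tr}H\le k+\frac{\operatorname{tr}((I-P)M)}{4\eta^2}\le k+\frac{|\mathcal I|}{4\tau}.$$

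Hence $|\mathcal I|\le4\tau k/3$. ∎

### B.2 Proof of Theorem 4: Privacy

Assume $\lambda\le1$, since otherwise the output is constant. Let $S$, $T$ and $c_i$ be as in Lemma 1(a), and write $t_i=t_i^S$. We prove the DP inequality between $S$ and $T$, in both directions, with parameters $(\epsilon/2,\delta/3)$. The label of a zero feature does not affect the output, so any two neighboring datasets are linked by two such comparisons. This suffices because $(1+e^{\epsilon/2})\delta/3\le\delta$.

**Removing the constraint.** Replace the constraint by the convex $C^2$ penalty $\Gamma(\|w\|^2-R^2)_+^3$. For each $\xi$, the penalized minimizer converges to the constrained one as $\Gamma\to\infty$. The DP inequality is preserved under weak limits, so it is enough to treat a fixed $\Gamma$.

For $U\in\{S,T\}$, let $\Psi_U$ be the gradient of the sum of $J_U$ and the penalty. By strong convexity, $\Psi_U$ is a $C^1$ diffeomorphism of $\mathbb R^d$. The output solves $\Psi_U(\hat w)=\xi$, so its density is

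$$p_U(w)=\varphi_U(\Psi_U(w))\det\nabla\Psi_U(w),$$

where $\varphi_U$ is the density of $\mathcal N(0,\sigma^2A_U)$. Put

$$b(w)=\Psi_S(w)-\Psi_T(w)=\sum_ic_i\,\tilde\phi_{y_i}'(\langle w,x_i\rangle)\,x_i.$$

Let $(U,U')$ be $(S,T)$ or $(T,S)$, and run the algorithm on $U$. The privacy loss is

$$\log\frac{p_U(\hat w)}{p_{U'}(\hat w)}=\log\frac{\det\nabla\Psi_U(\hat w)}{\det\nabla\Psi_{U'}(\hat w)}+\log\frac{\varphi_U(\xi)}{\varphi_{U'}(\xi)}+\log\frac{\varphi_{U'}(\xi)}{\varphi_{U'}(\xi\pm b(\hat w))}.\tag{6}$$

**The Hessian term.** The matrix $\nabla\Psi_S-\nabla\Psi_T$ is positive semidefinite, with trace at most $\sum_ic_i/s\le K/s$. Also $\nabla\Psi_T\succeq n\lambda I$. So the first term of (6) is at most $K/(sn\lambda)=\epsilon/8$.

**The covariance term.** We have $A_S-A_T=\tau^{-1}\sum_ic_ix_ix_i^\top$. By Lemma 1(a), the matrix $E=I-A_S^{-1/2}A_TA_S^{-1/2}$ is positive semidefinite, with

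$$\operatorname{tr}E\le\kappa:=K/\tau=\epsilon/(32\iota)\le1/2.$$

In particular, $A_T\preceq A_S\preceq2A_T$.

If $U=T$, the second term of (6) is at most $-\frac12\log\det(I-E)\le\kappa$.

If $U=S$, it is at most $\frac12z^\top Mz$. Here $z=\sigma^{-1}A_S^{-1/2}\xi$ is standard Gaussian, and $M=(I-E)^{-1}-I\succeq0$ has trace at most $2\kappa$. Diagonalizing $M$ and applying Jensen's inequality gives $\mathbb E\exp(z^\top Mz/(8\kappa))\le\sqrt2$. So the term is at most $4\kappa\iota=\epsilon/8$, except with probability $\sqrt2e^{-\iota}\le\delta/6$.

**The gradient term.** We have $x_i^\top A_{U'}^{-1}x_i\le2t_i$, and $x_i^\top A_{U'}^{-1}\xi$ is a centered Gaussian with variance at most $4\sigma^2t_i$. Except with probability $2ne^{-\iota}=\delta/6$,

$$|x_i^\top A_{U'}^{-1}\xi|\le2\sigma\sqrt{2\iota t_i}\qquad\text{for all }i.$$

Lemma 1(a) gives $\sum_ic_i\sqrt{t_i}\le K$. On this event, therefore, for every $w$ simultaneously,

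$$|b(w)^\top A_{U'}^{-1}\xi|\le2\sigma K\sqrt{2\iota},\qquad b(w)^\top A_{U'}^{-1}b(w)\le2K^2.$$

These bounds apply to $\hat w$ even though it depends on $\xi$. So the third term of (6) is at most $2K\sqrt{2\iota}/\sigma+K^2/\sigma^2\le\epsilon/8$.

Altogether, the privacy loss exceeds $\epsilon/2$ with probability at most $\delta/3$, as required. ∎

### B.3 Proof of Theorem 4: Utility

The zero vector has excess risk at most 1, so assume $\lambda\le1$. We will use the relations

$$\sigma^2/\tau=18K/\epsilon\le\sigma,\qquad\sigma/n\le\lambda^2,\qquad s\le\lambda.$$

**Generalization.** Couple the noise vectors on $S$ and $T$ so that $\xi_S-\xi_T\sim\mathcal N(0,\sigma^2(A_S-A_T))$. Then $\mathbb E\|\xi_S-\xi_T\|^2\le\sigma^2K/\tau=18K^2/\epsilon$.

The two perturbed objectives are $n\lambda$-strongly convex, and their difference is $(K+\|\xi_S-\xi_T\|)$-Lipschitz. Their minimizers over $\mathbb B_R$ thus satisfy

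$$\mathbb E\|\hat w_S-\hat w_T\|\le\frac{K+K\sqrt{18/\epsilon}}{n\lambda}\le s.$$

Replacing one record therefore changes the expected loss at any fixed example by at most $2s$. The replace-one identity for the generalization gap gives

$$\mathbb E[L(\hat w)-\hat L(\hat w;S)]\le2s.\tag{7}$$

**Empirical risk.** Given $S$, write $\xi=n\lambda\zeta+\xi_1$ as a sum of independent centered Gaussians. Here $\zeta\sim\mathcal N(0,\gamma^2I)$ with $\gamma=2\eta\sigma/(n\lambda)$, and $\xi_1$ has covariance $(\sigma^2/\tau)\sum_ia_ix_ix_i^\top$. The choice of $\lambda$ gives

$$\gamma\sqrt d\le R,\qquad\gamma\le2\lambda,\qquad\mathbb E\|\xi_1/n\|^2\le\frac{\sigma^2}{n\tau}\le\lambda^2.$$

Let $\tilde L(w)=\frac1n\sum_i\tilde\phi_{y_i}(\langle w,x_i\rangle)$. After division by $n$, and up to an additive constant, the objective of Algorithm 3 is

$$\tilde L(w)+\frac\lambda2\|w-\zeta\|^2-D(w),\qquad D(w)=\frac1n\sum_i(1-a_i)\tilde\phi_{y_i}(\langle w,x_i\rangle)+\frac{\langle\xi_1,w\rangle}n.$$

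By Lemma 1(b), $D$ is $\pi$-Lipschitz with $\pi=4\lambda/3+\|\xi_1\|/n$, and so $\mathbb E\pi^2=O(\lambda^2)$. The objective is $\lambda$-strongly convex. Hence, for every $v\in\mathbb B_R$,

$$\tilde L(\hat w)-\tilde L(v)\le\frac\lambda2\|v-\zeta\|^2+\pi\|\hat w-v\|-\frac\lambda2\|\hat w-v\|^2\le\frac\lambda2\|v-\zeta\|^2+\frac{\pi^2}{2\lambda}.\tag{8}$$

Take $v=w^*+\Pi_{R-1}(\zeta)$, which lies in $\mathbb B_R$. Then $\|v-\zeta\|\le2+(\|\zeta\|-R)_+$. Since $\mathbb E\|\zeta\|\le R$, the Gaussian Poincaré inequality gives

$$\mathbb E(\|\zeta\|-R)_+^2\le\operatorname{Var}\|\zeta\|\le\gamma^2\le4.$$

The right side of (8) therefore has expectation $O(\lambda)$.

The projection multiplies $\zeta$ by a number in $[0,1]$, so $|\langle v-w^*,x_i\rangle|\le|\langle\zeta,x_i\rangle|$. This yields $\mathbb E\tilde L(v)\le L(w^*)+s+\gamma$. Combining this with (7), (8) and $\hat L\le\tilde L$,

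$$\mathbb E[\mathrm{risk}(\hat w)]\le3s+\gamma+O(\lambda)=O(\lambda).\qquad∎$$

### B.4 Proof of Corollary 2

For the upper bound, choose $k$ attaining $\mathsf w$ and apply Theorem 4 with $\eta=\max\{\eta_k,d^{-1/2}\}$. Then $\Lambda=O(\log(ed))$ and $k+\eta\sqrt d/R\le\mathsf w+1$. The zero vector supplies the truncation at 1.

For the lower bound, a distribution whose features span one dimension has every width profile. Fact 2 thus gives $\Omega(1/\sqrt n+1/(n\epsilon))$. This suffices if $\sqrt d/R<144$, since then $\mathsf w<144$.

Otherwise, let $M\ge1$ be the largest integer with $144M\le\eta_{M-1}\sqrt d/R$. By maximality,

$$\mathsf w\le M+\eta_M\sqrt d/R<M+144(M+1)\le289M.$$

Apply Theorem 3 with $N=\min\{M,n\epsilon\}$ and $\eta=\eta_{M-1}$. Its hypothesis holds because $m\le\lceil N\rceil\le M$.

The resulting distribution has the required profile. For $k=0$, the features lie in $\mathbb B_1$. For $1\le k<M$, they lie within $\eta_{M-1}\le\eta_k$ of a one-dimensional subspace. For $k\ge M$, they span at most $k$ dimensions. On this distribution the expected excess risk is at least $2^{-12}N/(n\epsilon)=\Omega(\min\{1,\mathsf w/(n\epsilon)\})$. ∎
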